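# An Algorithm with the Optimal Order of Contact Function Evaluations for Lipschitz Families of Convex Sets

Claude

*Autonomous unpublished manuscript*

*Abstract*—The first abstract problem of Barr and Gilbert asks for the least parameter at which a family of compact convex sets in $R^n$ contains the origin. Here the sets lie in a ball of radius $R$, move with speed at most $L$, and are known through contact functions, and a solution is assumed to exist. A deterministic algorithm is described, and its total number of contact function evaluations for a tolerance $\epsilon\le R$ is bounded by an explicit integral. If the distance to the origin is at least $\alpha$ times the remaining parameter interval, the total is $O((1+L/\alpha)\,n\ln(2R/\epsilon))$. Geometric convergence therefore holds with the inner iterations counted. For $n\ge2$ and sufficiently small $\epsilon$, a matching lower bound is proved for randomized procedures and for every distance function, prescribed up to constant factors and errors of order $\epsilon$. Arithmetic between evaluations is not counted.

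## I. Introduction

A number of methods in optimal control reduce to finding the least $\omega^*$ at which a moving convex set $K(\omega)\subset R^n$ meets the origin. Among them are the procedures of Neustadt [2] and Eaton [3], and the doubly iterative procedures of Fujisawa and Yasuda [4] and Barr and Gilbert [1]. The same pattern occurs in conservative advancement for collision detection [5] and in level-set methods for convex programming [6]. Buzikov and Mayer [7] review the control algorithms and add a further convergent variant. In control applications the sets are accessible through contact functions, and each evaluation requires the integration of differential equations.

Let $\rho(\omega)$ be the distance from $K(\omega)$ to the origin. Barr and Gilbert prove convergence for Lipschitz families [1, Theorem 9], and geometric convergence when $\rho(\omega)\ge\alpha(\omega^*-\omega)$ [1, Theorem 10]. These theorems count outer iterations only. Each outer iteration calls a projection algorithm, such as Gilbert's [8], whose cost can grow without limit as $\rho\to0$.

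The problem for one fixed set of radius $R$ is now well understood. Hazan, Hu, Li, and Li [9] find either a separating direction or a nearby point of the set in $O(n\ln(R/\epsilon))$ evaluations. For the underlying Lipschitz convex minimization problem, the exact order in all dimensions is $n\ln(1+R^2/(n\epsilon^2))$; see Nemirovsky and Yudin [10], Braun, Guzmán, and Pokutta [11], and Obozov and Gasnikov [12]. Restarting such a method at each outer iteration gives, under the hypothesis of [1, Theorem 10], a total of order $(1+L/\alpha)\,n\ln^2(R/\epsilon)$. This appears to be the best general bound obtainable from earlier work. It makes the error decrease exponentially only in the square root of the number of evaluations.

The object of this paper is to find the correct order of the total. For a Lipschitz family with a solution, on an interval beginning at $\omega_L$, and for $\epsilon\le R$, it is shown that

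$$
O\left(n\ln\Big(1+\frac{R^2}{n\epsilon^2}\Big)+L\int_{\omega_L}^{\omega^*}\min\Big\{n,\frac{R^2}{(\rho+\epsilon)^2}\Big\}\frac{d\omega}{\rho+\epsilon}\right)\tag{1}
$$

evaluations suffice. Thus the logarithmic cost of projection is paid only once. When $\rho(\omega)\ge\alpha(\omega^*-\omega)$, the bound becomes

$$
O\big((1+L/\alpha)\,n\ln(1+R^2/(n\epsilon^2))\big).\tag{2}
$$

The algorithm needs neither $R$ nor $\alpha$. It needs either $L$ or the scalar root finding step used in [1]. For $n\ge2$ and $\epsilon\le10^{-3}\min\{R,L(\omega^*-\omega_L)\}$, the order (1) cannot be improved, even with randomization and free root finding. The precise sense is given in Theorem 7.

Several ingredients are borrowed. The search for a direction by centroid cuts is that of [9]. The closest earlier work is by Halbey, Welzel, and Pokutta [13], who remove a logarithm from convex minimization over one fixed set by retaining contact points and bounding the growth in volume of the region of directions. Integral bounds for the number of Lipschitz steps go back to Danilin [14]; see also [15]. The lower bound uses the hidden string technique of [10], [11]. The new difficulty is that old contact points leave the set, by amounts unknown to the algorithm. They are therefore discounted geometrically, and every wrong conclusion drawn from them is charged to progress already made in $\omega$.

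The paper is arranged as follows. Section II states the problem, Section III gives two facts about volume, and Section IV treats the subalgorithm. Section V presents the algorithm and the main result, Theorem 5. Section VI proves the lower bound, and Section VII derives rates of convergence.

## II. Notation and Statement of the Problem

Let $B$ be the closed Euclidean unit ball of $R^n$, let $e_1,\dots,e_n$ be the coordinate vectors, and let $\Omega=[\omega_L,\omega_U]$. The letters $C$ and $c$ denote positive absolute constants, not always the same. Given $R,L>0$, a family $K(\cdot)$ on $\Omega$ is *admissible* if $0\in K(\omega)$ for some $\omega$ and the following hold.

A1: Each $K(\omega)$ is a nonempty compact subset of $RB$.

A2: Each $K(\omega)$ is convex.

A3: The Hausdorff distance between $K(\omega)$ and $K(\omega')$ is at most $L|\omega-\omega'|$.

Let $\omega^*$ be the least $\omega$ with $0\in K(\omega)$. An *$\epsilon$-solution* is a pair $(\omega^+,z^+)$ with $\omega^+\le\omega^*$, $z^+\in K(\omega^+)$, and $\|z^+\|\le\epsilon$. The following assumption, with $\alpha>0$, is used only in Section VII.

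A4: $\rho(\omega)\ge\alpha(\omega^*-\omega)$ for $\omega_L\le\omega\le\omega^*$.

A *contact function* $s(\omega,\eta)$ selects a maximizer of $\langle z,\eta\rangle$ on $K(\omega)$. The support function is $h(\omega,\eta)=\langle s(\omega,\eta),\eta\rangle$. An *evaluation* is the computation of one value of $s$. For $\eta\in B$ the function $h(\cdot,\eta)$ is $L$-Lipschitz, and so is

$$\rho(\omega)=-\min_{\eta\in B}h(\omega,\eta).\tag{3}$$

Suppose $\omega\le\omega^*$, $\eta\in B$, and $h(\omega,\eta)<0$. To *advance along $\eta$* is to replace $\omega$ by any $\omega'\in\Omega$ such that

$$h(\cdot,\eta)<0\ \text{ on }[\omega,\omega'),\qquad L(\omega'-\omega)\ge-\tfrac12h(\omega,\eta).\tag{4}$$

Since $h(\omega^*,\eta)\ge0$, this preserves $\omega'\le\omega^*$. The next root of $h(\cdot,\eta)$ satisfies (4), as does the inexact root of [1, Remark 11] with $\phi=1/2$. If $L$ is known, the choice $\omega'=\omega-h(\omega,\eta)/L$ avoids root finding altogether.

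Put $\beta=R/\sqrt n$ and define the decreasing functions

$$D(t)=\frac{nR^2}{R^2+nt^2},\qquad\psi(t)=\frac{D(t)}t,\qquad\Psi(t)=\int_t^\infty\psi=\frac n2\ln\Big(1+\frac{\beta^2}{t^2}\Big).$$

The value $D(t)$ lies between $\min\{n,R^2/t^2\}$ and half of that number. For $a\ge1$,

$$D(t)\le2\Psi(t),\qquad D(t/a)\le a^2D(t).\tag{5}$$

For $t\le16\beta$,

$$D(t)\ge\frac n{257},\qquad\Psi(t)-\Psi(16\beta)\ge\frac n{257}\ln\frac{16\beta}t.\tag{6}$$

Finally, let $\tilde\rho=\max\{\rho,\epsilon/16\}$ and

$$I(a,b)=L\int_a^b\psi(\rho+\epsilon)\,d\omega,\qquad\Gamma(a,b)=L\int_a^b\frac{d\omega}{\tilde\rho},\qquad M(K,\epsilon)=\Psi(\epsilon)+I(\omega_L,\omega^*).$$

The number $M(K,\epsilon)$ has the order displayed in (1). Because $\tilde\rho$ is $L$-Lipschitz,

$$\Gamma(a,b)\ge\ln\Big(1+\frac{L(b-a)}{\min\{\tilde\rho(a),\tilde\rho(b)\}}\Big)\ge\Big|\ln\frac{\tilde\rho(b)}{\tilde\rho(a)}\Big|.\tag{7}$$

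## III. Two Facts About Volume

The first fact is Grünbaum's theorem [16]: a convex subset of a convex body which omits the centroid has at most $1-1/e<2/3$ of its volume.

The second is an estimate of a familiar type for intersections of slabs; compare [17]. Its proof uses the Gaussian correlation inequality [18]: if $X$ is a centered Gaussian vector and $A,A'$ are closed convex sets symmetric about the origin, then $\Pr(X\in A\cap A')\ge\Pr(X\in A)\Pr(X\in A')$.

**Theorem 1.** Let $s_1,\dots,s_q$ have norm at most $\hat R>0$. Let $0<t\le1$ and $r\ge t\hat R/\sqrt n$. Then

$$\operatorname{vol}\{\eta\in B:\langle s_j,\eta\rangle\le r,\ j=1,\dots,q\}\ge(t/8)^ne^{-q/15}\operatorname{vol}B.$$

*Proof:* Let $X$ have independent centered Gaussian coordinates with standard deviation $\sigma=t/(4\sqrt n)$. By Chebyshev's inequality, each of the events $\|X\|\le1$ and $|\langle s_j,X\rangle|\le r$ has probability at least $15/16$. Their intersection therefore has probability at least $(15/16)^{q+1}$. The density of $X$ is at most $(2\pi\sigma^2)^{-n/2}$, and $\operatorname{vol}B\le(2\pi e/n)^{n/2}$. Hence the ratio of the two volumes is at least $(t/(4\sqrt e))^n(15/16)^{q+1}$, which exceeds the stated value. ∎

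## IV. Separation Test

The subalgorithm works at a fixed $\omega$. Its data are a *threshold* $r>0$, an *order* $u\ge1$, and a nonempty finite list of points $s_j$ with *allowances* $a_j\ge0$. The points need not belong to $K(\omega)$. Put $\theta=2^{-1/u}$ and

$$g(\eta)=\max_j\,(\langle s_j,\eta\rangle-a_j),\qquad P=\{\eta\in B:g(\eta)\le-\theta r\},\qquad Q=\{\eta\in B:g(\eta)\le r\}.$$

By the minimax theorem, with $\lambda$ ranging over convex weights,

$$\delta:=-\min_{\eta\in B}g(\eta)=\min_\lambda\Big(\Big\|\sum_j\lambda_js_j\Big\|+\sum_j\lambda_ja_j\Big).\tag{8}$$

**Algorithm ST**

*Step 1:* If $\delta<r$, stop; the test *fails*.

*Step 2:* Let $\eta$ be the centroid of $P$. Evaluate $s=s(\omega,\eta)$ and append it to the list with allowance zero. If $\langle s,\eta\rangle\le-\theta r$, stop; the test *succeeds* with direction $\eta$. Otherwise return to Step 1.

By (3), success implies $\rho(\omega)\ge\theta r\ge r/2$.

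**Theorem 2.** Algorithm ST is well defined and stops after a finite number $N\ge0$ of evaluations. The initial and final sets $Q$ satisfy

$$\operatorname{vol}Q_{\rm final}\le4^{nu}(2/3)^{N-1}\operatorname{vol}Q_{\rm initial}.\tag{9}$$

*Proof:* Whenever Step 2 is entered, there is an $\eta^\circ\in B$ with $g(\eta^\circ)\le-r$. Let $\mu=(1-\theta)/2$, so that $\mu\ge1/(4u)\ge4^{-u}$. Convexity of $g$ gives $(1-\mu)\eta^\circ+\mu Q\subset P$. Since $Q$ contains a neighborhood of the origin, $P$ is a convex body, and $\operatorname{vol}Q\le4^{nu}\operatorname{vol}P$.

An evaluation which does not give success removes the centroid from $P$. Initially $P\subset Q$. Hence, just before the $N$th evaluation, $\operatorname{vol}Q$ is at most the right side of (9). By Theorem 1, it is also at least $e^{-N/15}$ times a positive number independent of $N$. Thus $N$ is finite. Appending a point cannot enlarge $Q$, so (9) follows. The case $N=0$ is trivial. ∎

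## V. Algorithm with Retained Points

The algorithm proceeds in cycles. A cycle begins with at most $n$ evaluations of Gilbert's projection method [8]. If these do not separate the set from the origin, it continues with tests which share one list. The threshold is doubled or halved so as to follow $\rho$, and the allowances of old points grow geometrically. The list is discarded when enough tests have been made to pay for building a new one.

**Algorithm RP**

Let $\epsilon>0$ be given and set $\omega=\omega_L$. Each entry into Step 1 begins a *cycle*.

*Step 1:* Let $z_1$ be any contact point of $K(\omega)$. For $i=1,2,\dots$ proceed as follows. If $\|z_i\|\le\epsilon$, stop with $(\omega,z_i)$. Otherwise, if $i=n$, go to Step 2. Otherwise put $\eta=-z_i/\|z_i\|$ and evaluate $s=s(\omega,\eta)$. If $\langle s,\eta\rangle\le-\|z_i\|/2$, advance along $\eta$ and begin a new cycle. If not, let $z_{i+1}$ be the point of least norm on the segment from $z_i$ to $s$.

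*Step 2:* Set $k=1$, $r_1=\|z_n\|$, $u_1=1$. Start a list with the point $z_n$, regarded as found in test 1.

*Step 3:* Let $\omega_k$ be the current parameter and $U_k=u_1+\dots+u_k$. Give each point found in test $i$ the allowance

$$(2^{U_k-U_i}-1)\,r_k.\tag{10}$$

Perform test $k$, that is, run Algorithm ST with $\omega_k,r_k,u_k$. Then use the first rule which applies.

a) If the test succeeds, advance along its direction and set $r_{k+1}=2r_k$, $u_{k+1}=1$.

b) If no test of this cycle has succeeded and $r_k\le\epsilon$, stop with $(\omega_k,\sum\lambda_js_j)$, where $\lambda$ attains (8).

c) If $u_k=1$ and $r_k\ge\epsilon/8$, set $r_{k+1}=r_k/2$, $u_{k+1}=1$.

d) Otherwise set $u_{k+1}=2u_k$, $r_{k+1}=2^{1/u_{k+1}}r_k$.

*Step 4:* If some test of this cycle has succeeded, let $\kappa$ be the first such test and put $W_k=u_\kappa+\dots+u_k$. Let $\hat R$ be the largest norm of a contact point evaluated in this cycle. If $\kappa$ exists and $2^{W_k}\ge\hat R/(r_\kappa\sqrt n)$, discard the list and begin a new cycle. Otherwise increase $k$ by one and return to Step 3.

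Throughout this section $K$ is admissible and $0<\epsilon\le R$. The parameter after test $k$ is written $\omega_{k+1}$, even if the cycle ends there. Some elementary properties are recorded first.

When Step 1 forms $z_{i+1}$, the inequality $\langle s,z_i\rangle<\|z_i\|^2/2$ holds. Hence

$$\|(1-t)z_i+ts\|^2\le(1-t)\|z_i\|^2+t^2\hat R^2,\qquad0\le t\le1.$$

The choice $t=\|z_i\|^2/(2\hat R^2)$ gives $\|z_{i+1}\|^{-2}\ge\|z_i\|^{-2}+1/(4\hat R^2)$, and so

$$\|z_i\|^2\le4\hat R^2/(i+3).\tag{11}$$

Thus a cycle which advances from $z_i$ in Step 1 uses at most $\min\{n,4R^2/\|z_i\|^2\}\le8D(\|z_i\|)$ evaluations. Any cycle which ends in Step 1 uses at most $8D(\epsilon)$.

Before test $\kappa$ only rule c) is used, and all listed points lie in the current set. A failure then implies $\rho<r_k$ by (8). Together with (11) and $\rho(\omega_1)\le r_1$, this gives

$$\epsilon/2<r_\kappa=2^{1-\kappa}r_1,\qquad r_1\le2\hat R/\sqrt n\le2\beta,\qquad r_\kappa/2\le\rho(\omega_\kappa)\le2r_\kappa.\tag{12}$$

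Consequently every cycle which makes an advance, in Step 1 or Step 3, starts where $\rho>\epsilon/4$ and increases $\omega$ by at least $\epsilon/(8L)$. The rules also give

$$r_k\ge\epsilon/16,\qquad r_k/2\le r_{k+1}\le2r_k,\qquad u_{k+1}\le2u_k.\tag{13}$$

Every cycle is finite, since rule b) limits the tests before $\kappa$ and Step 4 limits $W_k$. If a cycle ends in Step 4 after test $l$, define its *weight* to be $W=W_l$. Either $W=1$, or $W\le3W_{l-1}<3\log_2(\beta/r_\kappa)$. In both cases $W\le3\log_2(4\beta/r_\kappa)$, so (6) and (12) yield

$$nW\le C\,[\Psi(4r_\kappa)-\Psi(16\beta)]\le C\Psi(\epsilon).\tag{14}$$

If a cycle ends by rule b), define its weight to be $W=\log_2(16\beta/\epsilon)$. Then $\epsilon<r_1\le2\beta$, and again $W\ge1$ and $nW\le C\Psi(\epsilon)$.

**Theorem 3.** A cycle of weight $W$ uses at most $40nW$ evaluations.

*Proof:* Let $l$ be the last test. First it is shown that

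$$U_l\le3W,\qquad r_l\ge4^{-W}\hat R/\sqrt n.\tag{15}$$

If the cycle ends in Step 4, then $r_\kappa\ge2^{-W}\hat R/\sqrt n$. Hence $\kappa-1\le W+1$ by (12), and $r_l\ge2^{-W}r_\kappa$ by (13). If it ends by rule b), then $r_l>\epsilon/2$ and $U_l=l\le\log_2(8\beta/\epsilon)$. In either case (15) follows.

By (10), in test $k$ the set $Q$ consists of those $\eta\in B$ such that $\langle s,\eta\rangle\le2^{U_k-U_i}r_k$ for each point $s$ found in a test $i\le k$. Between tests $k-1$ and $k$, all these positive right sides are multiplied by $2^{u_k}r_k/r_{k-1}\le4^{u_k}$. The new $Q$ is therefore contained in $4^{u_k}$ times the old one.

Let $N$ be the number of evaluations in all the tests. Apply (9) to each test, and apply Theorem 1 with $t=4^{-W}$ to the final list. The result is

$$(4^{-W}/8)^ne^{-(N+1)/15}\le16^{nU_l}(2/3)^{N-l}.$$

Taking logarithms and using $l\le U_l\le3W$ gives $(\ln\frac32-\frac1{15})N\le13.1\,nW$. Thus $N\le39nW$. Step 1 adds $n$ evaluations. ∎

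The next theorem shows that the weight is paid for by progress in $\omega$, although the allowances were chosen without regard to the actual motion.

**Theorem 4.** Let $l\ge\kappa$ be a test of a cycle. If test $l$ succeeds, or if $\rho(\omega_l)\ge\epsilon/4$, then $W_l\le80\,\Gamma(\omega_\kappa,\omega_{l+1})$.

*Proof:* Write $\Gamma=\Gamma(\omega_\kappa,\omega_{l+1})$, and consider the tests $\kappa,\dots,l$. Call test $k$ *false* if it fails although $\rho(\omega_k)\ge r_k$. Let $F$ be the sum of the orders of the false tests.

First $F$ is bounded. Let test $k$ be false, let $\lambda$ attain (8) at its end, and let $s_j$ have been found in test $i(j)$. By A2 and A3,

$$\rho(\omega_k)\le\Big\|\sum_j\lambda_js_j\Big\|+\sum_j\lambda_jL(\omega_k-\omega_{i(j)}).$$

If $L(\omega_k-\omega_{i(j)})\le a_j\rho(\omega_k)/r_k$ for all $j$, the right side is at most $\delta\rho(\omega_k)/r_k<\rho(\omega_k)$, which is impossible. Hence there is an $i<k$ with

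$$L(\omega_k-\omega_i)>(2^{U_k-U_i}-1)\,\rho(\omega_k).$$

Here $\tilde\rho(\omega_k)=\rho(\omega_k)$ by (13), so (7) gives $\Gamma(\omega_i,\omega_k)\ge(U_k-U_i)\ln2$.

Now take the last false test $k$ and its index $i$. Next take the last false test not later than $i$, and continue in this way. The index ranges $(i,k]$ so obtained are disjoint and contain every false test. Since $\omega_1=\omega_\kappa$, summation gives

$$F\le\Gamma/\ln2.\tag{16}$$

Next, every test to which rule d) applies is false. In a maximal string of consecutive such tests, $\omega$ is constant and the orders are $1,2,4,\dots$. The thresholds increase from a value below $\epsilon/8$, and they stay below $\epsilon/4$. If the string ends at $l$, the claim follows from $\rho(\omega_l)\ge\epsilon/4$. Otherwise the string is followed by a successful test $k$. Then $\rho(\omega_k)\ge2^{-1/u_k}r_k=r_{k-1}$, and the claim follows again.

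A test of order greater than one immediately follows a test of type d) and has twice its order. With $H=l-\kappa+1$, it follows that

$$W_l\le H+2F.\tag{17}$$

It remains to bound $H$. Put $x_k=\log_2(\tilde\rho(\omega_k)/(2r_k))$. By (12), $|x_\kappa|\le2$. Call a test *corrective* if it succeeds with $x_k\ge1$, or if it fails and is not false. In the latter case rule c) applies and $x_k<-1$. The change of threshold therefore reduces $|x|$ by one after a corrective test. After any other test it increases $|x|$ by at most one. By (7), the changes of $\omega$ contribute at most $\Gamma/\ln2$ in all. If $H'$ tests are not corrective, then

$$0\le|x_{l+1}|\le2-(H-H')+H'+\Gamma/\ln2.\tag{18}$$

A success which is not corrective has $L(\omega_{k+1}-\omega_k)\ge r_k/4>\tilde\rho(\omega_k)/16$. It therefore contributes at least $\ln(17/16)>1/17$ to $\Gamma$. Test $\kappa$ is such a success. Thus $1\le17\Gamma$ and $H'\le F+17\Gamma$. Combining (16)–(18) gives

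$$W_l\le2+4F+34\Gamma+\Gamma/\ln2\le(68+5/\ln2)\,\Gamma\le80\Gamma.\qquad∎$$

The main result can now be proved.

**Theorem 5.** Let $K$ be admissible, let $s$ be any contact function, and let $0<\epsilon\le R$. With any advances satisfying (4), Algorithm RP stops with an $\epsilon$-solution. Moreover:

1) it uses at most $C\,M(K,\epsilon)$ evaluations;
2) it makes at most $80\,\Gamma(\omega_L,\omega^*)$ advances;
3) its list never holds more than $C\Psi(\epsilon)$ points.

*Proof:* Every cycle is finite. Each one either stops the algorithm or increases $\omega$ by at least $\epsilon/(8L)$, and $\omega\le\omega^*$ throughout. Hence the algorithm stops. The output is a convex combination of contact points of $K(\omega^+)$, and its norm is at most $\epsilon$.

By Theorem 3 and the estimates preceding it, every cycle uses at most $C\Psi(\epsilon)$ evaluations. This proves 3), and it accounts for the last two cycles in 1). It remains to show that any earlier cycle, running from $\omega=a$ to $\omega=b$, uses at most $C\,I(a,b)$ evaluations.

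Suppose that the cycle ends in Step 1 at the point $z$. Then $L(b-a)\ge\|z\|/4$. On the initial part of $[a,b]$ of length $\|z\|/(4L)$, the inequality $\rho+\epsilon\le3\|z\|$ holds. Thus $I(a,b)\ge D(3\|z\|)/12\ge D(\|z\|)/108$, while the cycle uses at most $8D(\|z\|)$ evaluations.

Suppose instead that it ends in Step 4 with weight $W$. The next cycle makes an advance, so $\rho(b)>\epsilon/4$. Theorem 4 then gives $W\le80\Gamma(a,b)$. If $\rho+\epsilon\le16\beta$ on $[a,b]$, then (6) and $\rho+\epsilon\le17\tilde\rho$ give

$$I(a,b)\ge cn\Gamma(a,b)\ge cnW.$$

Otherwise the $L$-Lipschitz function $\rho+\epsilon$ rises from at most $4r_\kappa$ to $16\beta$. By (14),

$$I(a,b)\ge\Psi(4r_\kappa)-\Psi(16\beta)\ge cnW.$$

Theorem 3 now completes the proof of 1).

For 2), apply Theorem 4 to the last successful test of each cycle which has one. An advance in Step 1 contributes at least $\ln(5/4)$ to $\Gamma$, by (7). ∎

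*Remark 1:* The centroid may be replaced by any point such that every closed half space containing it holds a third of the volume of $P$. Such points can be found with high probability by sampling [19]. Problem (8) is a second-order cone program. Neither computation requires an evaluation.

*Remark 2—Relaxation of A3:* With exact roots in (4), the algorithm is unaffected by a continuous, strictly increasing change of parameter. Suppose $K(\cdot)$ is continuous and has finite Hausdorff arc length $\ell(\omega)$. Apply Theorem 5 with the parameter $\ell(\omega)+t\omega$ and $L=1$, and let $t\to0$. The bounds then hold with $d\ell$ in place of $L\,d\omega$.

## VI. Lower Bound

To cover procedures which find roots analytically, a stronger kind of query is allowed. A *sweep* at $(\omega,\eta)$ returns the whole function $s(\cdot,\eta)$ on $[\omega,\tau]$. Here $\tau$ is the first point at or after $\omega$ with $h(\tau,\eta)\ge0$, or $\omega_U$ if there is none. A sweep thus includes an evaluation and an exact advance.

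A procedure may know $n,\Omega,R,L,\epsilon$, may use random numbers, and may query parameters in any order. It is *valid* if it returns an $\epsilon$-solution with probability at least $2/3$ for every admissible family and every contact function. It *separates on* an interval $E$ if some answer contains a value $s(\omega,\eta)$ with $\omega\in E$ and $h(\omega,\eta)<0$.

**Theorem 6.** Let $K$ be admissible with constants $R$ and $L/2$, and let $E=(\omega^\circ-w,\omega^\circ+w)\subset\Omega$. Suppose $\rho>\epsilon$ on $[\omega_L,\omega^\circ]$ and $\rho\le Lw/2$ on $E$. Then a valid procedure applied to $K$ separates on $E$ with probability at least $1/3$.

*Proof:* Put

$$\chi(\omega)=\min\{1,|\omega-\omega^\circ|/w\},\qquad K'(\omega)=\operatorname{co}\big(K(\omega)\cup\chi(\omega)K(\omega)\big).$$

This family has support function $\max\{h,\chi h\}$ and distance $\chi\rho$. It equals $K$ off $E$. For unit $\eta$, the inequality $-h\le\rho\le Lw/2$ holds on $E$. The new support function is therefore Lipschitz in $\omega$ with constant $L/2+L/2$. Thus $K'$ is admissible, and its solution is $\omega^\circ$.

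As a contact function of $K'$ take $\chi s$ where $h<0$, and $s$ elsewhere. Run the procedure on both families with the same random numbers. Unless the run on $K$ separates on $E$, the two runs are identical. But a correct output has $\omega^+>\omega^\circ$ for $K$ and $\omega^+\le\omega^\circ$ for $K'$. Identical runs therefore have probability at most $1/3+1/3$. ∎

**Theorem 7.** Let $n\ge2$. Let $K_0$ be any admissible family, with distance $\rho_0$ and solution $\omega^*$, and let

$$0<\epsilon\le10^{-3}\min\{R,\ L(\omega^*-\omega_L)\}.$$

For every valid procedure there are an admissible family $K$ and a contact function such that:

1) $K$ has solution $\omega^*$, and $\rho_0/96\le\rho\le\rho_0+8\epsilon$ on $[\omega_L,\omega^*]$;
2) the expected number of sweeps is at least $c\,M(K_0,\epsilon)$.

By 1) and (5), $M(K,\epsilon)$ and $M(K_0,\epsilon)$ agree up to absolute factors.

*Proof:* Define $p(\omega)=0$ for $\omega>\omega^*$, and otherwise

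$$p(\omega)=\min\{\rho_0(\omega)/48+8\epsilon,\ L(\omega^*-\omega)/48\}.$$

This function is $L/48$-Lipschitz, and $\rho_0/48\le p\le R/8$ on $[\omega_L,\omega^*]$. Put $\bar\omega=\omega^*-384\epsilon/L$. Then $p\ge8\epsilon$ on $[\omega_L,\bar\omega]$, with equality at $\bar\omega$.

Starting from $t_1=\omega_L$, put $p_j=p(t_j)$ and $t_{j+1}=t_j+24p_j/L$, as long as $t_j\le\bar\omega$. This gives *blocks* $[t_j,t_{j+1})$, $j=1,\dots,J$, which cover $[\omega_L,\bar\omega]$ and end before $\omega^*$. On block $j$,

$$p_j/2\le p\le3p_j/2.$$

In particular $p_J\le16\epsilon$. Also $\rho_0+\epsilon\ge p/8\ge p_j/16$ on block $j$, and $[\bar\omega,\omega^*]$ contributes at most $384D(\epsilon)$ to $M(K_0,\epsilon)$. Hence (5) gives

$$M(K_0,\epsilon)\le C\Big(\sum_jD(p_j)+\Psi(\epsilon)\Big).\tag{19}$$

Two random families will be constructed, one for each term. Both have speed at most $L/2$ and satisfy $p/2\le\rho\le p$, which gives 1). Theorem 6 then applies to the open middle third of each block, called its *core*, with $w=4p_j/L$. Let $\bar N$ denote the expected number of sweeps, averaged over the family as well.

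*The first family.* Let $m_j=\min\{n-1,\lfloor R^2/(16p_j^2)\rfloor\}$, so that $m_j\ge D(p_j)/32$. Choose independent uniform signs $\sigma_{ji}$ for $i\le m_j$, and put $\sigma_{ji}=0$ for $m_j<i<n$. Let $a(\omega)$ equal $2p_j$ on core $j$, vanish at the ends of the blocks and outside them, and be linear on the remaining intervals. On block $j$ define

$$K(\omega)=p(\omega)e_n+\operatorname{co}\{\pm(\tfrac12Re_i+\sigma_{ji}a(\omega)e_n):i<n\},$$

and use the same formula with $a=0$ elsewhere.

The generating points lie in $RB$ and move with speed at most $L/48+L/4$. The set contains $pe_n$. It lies in the hyperplane $\langle z,\nu\rangle=p$, where $\nu=e_n-(2a/R)\sum_i\sigma_{ji}e_i$ and $\|\nu\|^2\le2$. Thus $p/2\le\rho\le p$. The support function is

$$h(\omega,\eta)=p\eta^n+\max_{i<n}\big|\tfrac12R\eta^i+\sigma_{ji}a\eta^n\big|,\tag{20}$$

where superscripts denote coordinates.

Given $\eta$, order the indices $i<n$ by decreasing $|\eta^i|$, with ties ordered by index. Let the contact function use the first maximizing index, and the plus sign if both signs maximize. Call $\sigma_{ji}$ *aligned* if it equals the sign of $\eta^i\eta^n$, the sign of zero being $1$. The term of an aligned sign in (20) equals $\frac12R|\eta^i|+a|\eta^n|$, which is at least every later term. Therefore $s(\cdot,\eta)$ is determined on the whole block by inspecting its signs in order, until an aligned one is found or none remain. If one is found, then $h\ge(a-p)|\eta^n|\ge0$ on the core.

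Answer each sweep by making these inspections in the successive blocks which it enters. If an aligned sign is found in a block other than the starting block, the sweep ends there. So a sweep finds at most two aligned signs. A sign inspected for the first time is aligned with conditional probability $1/2$. The expected number of distinct signs inspected is therefore at most $4\bar N$.

Separation on core $j$ requires all $m_j$ signs of that block to be inspected. By Theorem 6,

$$\bar N\ge\frac1{12}\sum_jm_j\ge c\sum_jD(p_j).\tag{21}$$

If $\beta<216\epsilon$, then $\Psi(\epsilon)\le CD(\epsilon)\le CD(p_J)$, and (21) covers both terms of (19).

*The second family.* Suppose $\beta\ge216\epsilon$, and put $q=\lfloor\log_9(\beta/(24\epsilon))\rfloor\ge1$. On the last block $p\le24\epsilon\le9^{-q}\beta$.

For binary words $b$ define intervals $T_b$ as follows: $T_\emptyset=[-1,1]$, and $T_{b0},T_{b1}$ are the left and right thirds of $T_b$. The *candidates* are the origin and, for $i<n$ and $1\le|b|\le q$, the points

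$$v^+(i,b)=3^{-|b|}\big(Re_i+\beta(\max T_b)e_n\big),\qquad v^-(i,b)=-3^{-|b|}\big(Re_i+\beta(\min T_b)e_n\big).$$

Choose independent uniform words $b_1,\dots,b_{n-1}$ of length $q$. The origin is *present*, and $v^\pm(i,b)$ is present if $b$ is a prefix of $b_i$. Let $Z$ be the convex hull of the present candidates, and put $K(\omega)=p(\omega)e_n+Z\subset RB$.

Take $y_i\in T_{b_i}$ and $\nu=e_n-n^{-1/2}\sum_iy_ie_i$. Then $\langle z,\nu\rangle\ge0$ on $Z$ and $\|\nu\|^2\le2$. Hence $p/2\le\rho\le p$ again.

The following property is needed.

(P) If $|b|<q$, the convex hull of the four points $v^\pm(i,b0)$, $v^\pm(i,b1)$ contains $v^\pm(i,b')$ whenever $b'$ extends $b$ by at least two letters. It also contains $-te_n$ for $0\le t\le9^{-q}\beta$.

To verify (P), let $y$ be the midpoint of $T_b$, and use the basis

$$f_1=3^{-|b|-1}(Re_i+\beta ye_n),\qquad f_2=9^{-|b|-1}\beta e_n.$$

The four points are the corners of the rectangle $[-1,1]\times[-1,3]$. The deeper points lie in $[-\frac13,\frac13]\times[-1,1]$, and $-te_n$ lies between $0$ and $-f_2$.

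List the candidates in a fixed order of nondecreasing word length, with the origin first. Let $s(\omega,\eta)$ be $p(\omega)e_n$ plus the first maximizer of $\langle\cdot,\eta\rangle$ among the present candidates. One candidate then determines a whole sweep.

This candidate can be found while the words $b_i$ are revealed one letter at a time. Call a candidate *live* if the letters revealed so far do not exclude it, and take the first maximizer among the live candidates. If it is known to be present, it is the answer. Otherwise, by (P) and the ordering, its word has exactly one unrevealed letter. Reveal the corresponding letter of $b_i$. With conditional probability $1/2$ the candidate is present and is the answer. If it is not, repeat the operation. The expected number of letters revealed is thus at most $2\bar N$.

The answer maximizes $\langle\cdot,\eta\rangle$ over all candidates which are still live. If some word is not yet fully revealed, (P) therefore gives

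$$h(\omega,\eta)\ge p\eta^n+\langle-pe_n,\eta\rangle=0$$

throughout the last block. Separation on the last core requires all $(n-1)q$ letters. By Theorem 6 and $\beta/\epsilon<24\cdot9^{q+1}$,

$$\bar N\ge(n-1)q/6\ge c\Psi(\epsilon).\tag{22}$$

By (19), (21), and (22), one of the random families has $\bar N\ge cM(K_0,\epsilon)$. Some realization of it satisfies 2). ∎

## VII. Rates of Convergence

The two theorems below specialize Theorems 5 and 7. The first is the quantitative counterpart of [1, Theorem 9], and the second of [1, Theorem 10]. Let $T=\omega_U-\omega_L$ and $0<\epsilon\le R$.

**Theorem 8.** On every admissible family, Algorithm RP uses at most

$$C\Big(\Psi(\epsilon)+\frac{LT}\epsilon\min\Big\{n,\frac{R^2}{\epsilon^2}\Big\}\Big)$$

evaluations. If $n\ge2$ and $\epsilon\le10^{-3}\min\{R,LT\}$, every valid procedure needs an expected number of sweeps of this order on some admissible family.

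*Proof:* The upper bound follows from $\psi(\rho+\epsilon)\le\psi(\epsilon)$. For the lower bound apply Theorem 7 to $K_0(\omega)=\{\min(\epsilon,L(\omega_U-\omega))e_n\}$, for which $M(K_0,\epsilon)\ge\Psi(\epsilon)+LT\psi(2\epsilon)$. ∎

**Theorem 9.** On every admissible family satisfying A4, Algorithm RP gives $0\le\omega^*-\omega^+\le\epsilon/\alpha$ and uses at most

$$C(1+L/\alpha)\Psi(\epsilon)\le C(1+L/\alpha)\,n\ln(2R/\epsilon)$$

evaluations. Conversely, suppose $n\ge2$, $\epsilon\le10^{-3}R$, and $R/T\le96\alpha\le L$. Then $c(1+L/\alpha)\Psi(\epsilon)$ expected sweeps are necessary in the worst case, even for a procedure which need be valid only on families satisfying A4 with this $\alpha$.

*Proof:* By A4, $\alpha(\omega^*-\omega^+)\le\rho(\omega^+)\le\epsilon$. Also

$$I(\omega_L,\omega^*)\le L\int_0^\infty\psi(\alpha t+\epsilon)\,dt=(L/\alpha)\Psi(\epsilon),$$

and Theorem 5 gives the upper bound.

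For the converse put $\omega^*=\omega_L+R/(96\alpha)$ and $K_0(\omega)=\{96\alpha\max(\omega^*-\omega,0)e_n\}$. Since $\Psi(R)\le1/2\le\Psi(\epsilon)/2$,

$$M(K_0,\epsilon)\ge\Big(1+\frac L{192\alpha}\Big)\Psi(\epsilon).$$

It remains to check that every family used in the proof of Theorem 7 satisfies A4. For the two random families, $\rho\ge\rho_0/96=\alpha(\omega^*-\omega)$. For a comparison family $K'$ of Theorem 6, the distance changes only on one core. There $\rho\ge p_j/4=Lw/16\ge\alpha w$, so $\chi\rho\ge\alpha|\omega-\omega^\circ|$. Hence $K'$ satisfies A4 with its solution $\omega^\circ$. ∎

*Remark 3—Minimum-time control:* Consider a linear system with a fixed initial state and a compact convex control set, and let $K(\omega)$ be its reachable set at time $\omega$. Suppose all trajectories satisfy $\|x\|\le R$ and $\|\dot x\|\le L$ on $\Omega$, and the origin is reachable at some time in $\Omega$. Then $K$ is admissible. The output $z^+$ is a known convex combination of contact points of $K(\omega^+)$. The same combination of their controls steers the system to within $\epsilon$ of the origin in no more than the minimum time. No normality assumption is required.

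## VIII. Conclusions

For bounded Lipschitz families of convex sets, the total number of contact function evaluations has been bounded by an integral of the distance to the origin. Under A4 this gives geometric convergence in the evaluations themselves. Within the parameter ranges of Theorems 7–9, the bounds are exact up to absolute factors.

The lower bounds concern the least favorable families with a given distance function, up to the stated factors, so smooth or monotone families may be easier. The upper bound uses the two-sided condition A3, or finite arc length, and does not cover the one-sided condition of [1, Remark 8]. The constants have not been optimized, and no bound on arithmetic work or numerical comparison is claimed.
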